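# Coordinate-Free Stagewise Newton Methods for Unconstrained Nonlinear Dynamic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A feedback Nash equilibrium does not depend on the coordinates in which a game is written. The trajectories computed by the stagewise Newton method and by differential dynamic programming do: both can miss the equilibrium of a linear-quadratic (LQ) game whose actions have been relabeled. We ask whether this can be repaired at a cost linear in the horizon, and how many derivatives the repair needs.

For separate changes of the state and of each player's action, two derivatives suffice, provided that the state Jacobians are invertible and each player's input Jacobian is injective. One extra Hessian term gives local quadratic convergence to the exact equilibrium of every such game that is a regular LQ game in unknown coordinates. Under one more rank condition the method is coordinate-free for general games.

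If the relabeling of actions may depend on the state, we prove that two derivatives do not suffice. Three suffice under dimension, horizon and rank conditions. With scalar actions, these cover almost every regular LQ game with at least as many states as players and a long enough horizon, in any coordinates. For other general-sum games the methods give approximations to the equilibrium.

## 1 Introduction

We consider finite-horizon, discrete-time games in which several players steer one deterministic system and observe its state. Di and Lamperski [1] carried the stagewise Newton method and differential dynamic programming (DDP) over to such games. Each iteration builds an LQ model along the current trajectory and solves it in one backward pass.

A modeler has to choose coordinates. In the robot example of [1] the velocity is $\tanh u$, and one could equally call $\tanh u$ the action. In optimal control this choice changes the iterates but not the stationary points. In a general-sum game it changes the answer. A player's marginal cost includes the reactions of the others, so the feedback gains enter the fixed-point equations. The gains depend on the curvature of later policies, and an LQ model sets that curvature to zero in whatever coordinates it was given.

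This leads to our question. *Can a method whose cost is linear in the horizon be exact on LQ games and give the same answer in all coordinates? How many derivatives of the data does it need?* Such a method must solve every game that is LQ in some coordinates, without being told which.

### 1.1 Methods Overview

We let the stagewise Newton method take an extra input, called a *gauge*. It is a function of the state and the actions that the model treats as affine. The resulting step is coordinate-free if the gauge is. The main task is to extract from the game itself a gauge that is affine whenever the game is LQ.

We give two constructions. The first differentiates the dynamics in two special directions. The second uses the marginal cost of a short detour that returns to a prescribed state.

### 1.2 Our Contribution

1. **Point transformations** change the state and each player's action separately. If the state Jacobians are invertible and each player's input Jacobian is injective, a second-order method is exact and locally quadratically convergent on all games point-equivalent to regular LQ games. It is invariant for general games under one more rank condition. When the dynamics can be made affine, its fixed-point test is the only second-order test with this exactness (Theorem 1).

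2. **Feedback transformations** also let each player's relabeling depend on the state. Under the dimension, horizon and rank conditions of Section 5.2, a third-order method is invariant, and is exact and locally quadratically convergent on games feedback-equivalent to regular LQ games. If the equivalence is global, a variant finds the equilibrium in one iteration from any initial trajectory (Theorem 2).

3. **Two derivatives are not enough** for the second result, already for two players with scalar actions. The same example shows that invertibility cannot be dropped from the first (Theorem 3).

### 1.3 Paper Outline

Section 2 reviews related work and Section 3 states the problem. Section 4 describes the method and Section 5 constructs the gauges. Section 6 contains the main theorems. Sections 7–9 give implementation notes, an example and conclusions. The longer proofs are in the appendix.

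## 2 Literature Survey

Feedback equilibria of LQ games are computed by coupled Riccati recursions [2]. The methods of [1] extend the single-agent algorithms studied in [3,4], and the iterative LQ method of [5] is a relative that omits the curvature of the dynamics.

Theorem 1 of [1] identifies the limit of its methods with an open-loop equilibrium. This identification fails for general-sum games, because the backward pass returns the feedback equilibrium of the model. Section 8 gives an LQ instance. We use the algorithms of [1] and none of its theorems.

Laine et al. [6] show that the exact feedback conditions involve derivatives whose order grows with the horizon. They discard the higher derivatives of the policies, as do Khan et al. [7] for games with hierarchies. This approximation is exact for games that are LQ in the given coordinates. In zero-sum games the difficulty does not affect the first-order conditions [8]. The work closest to ours in aim is [9], which runs the iterative LQ method in feedback-linearizing coordinates. Those coordinates must be supplied. We do not know of an earlier method that is exact on general-sum games that are LQ in unknown coordinates, or of a lower bound for this task.

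Several ingredients come from elsewhere. The role of the Hessian of the Lagrangian in a correct LQ approximation is known for a single decision maker [4,10]. Making Newton's method intrinsic by choosing a connection is standard on manifolds [11]. Directions that undo an input appear in the geometric theory of invertible discrete-time systems [12]. Derivatives of a two-point cost serve as coordinates in optimal transport [13,14] and in discrete mechanics [15]. Our second gauge adapts that last idea to controlled systems whose inputs belong to different players.

## 3 Dynamic Game Problem Formulation

### 3.1 Problem Formulation

**Problem 1.** Player $n\in\{1,\dots,N\}$ minimizes
$$
J_n=\sum_{k=0}^{T-1}c_{n,k}(x_k,u_k)+c_{n,T}(x_T),\qquad x_{k+1}=f_k(x_k,u_k),\quad x_0\text{ fixed}. \tag{1}
$$

Here $x_k\in\mathbb R^d$ and $u_k=(u_k^1,\dots,u_k^N)\in\mathbb R^m$, with $u^n_k\in\mathbb R^{m_n}$. We write $z_k=(x_k,u_k)$ and identify a trajectory with its action sequence $u$. All functions are $C^\infty$.

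### 3.2 Feedback Nash Equilibrium

**Definition 1.** A trajectory is a *regular equilibrium* if the following recursion can be carried out near it. Start from $V_{n,T}=c_{n,T}$ and put $Q_{n,k}=c_{n,k}+V_{n,k+1}\circ f_k$. Require that the equations
$$\partial_{u^n}Q_{n,k}=0,\qquad n=1,\dots,N,$$
hold at $z_k$, and that their Jacobian in $u$ be invertible with positive definite diagonal blocks. Let $u=\pi_k(x)$ be their local solution, and put $V_{n,k}(x)=Q_{n,k}(x,\pi_k(x))$.

The policies $\pi_k$ form a local feedback Nash equilibrium.

A game is *LQ* if its dynamics are affine and its costs have degree at most two. The Jacobians in Definition 1 are then constant, and we call the game *regular* if they have the stated properties. A regular LQ game has a unique feedback Nash equilibrium, and its policies are affine [2].

### 3.3 Changes of Coordinates

**Definition 2.** A *feedback transformation* consists of maps $\chi_0,\dots,\chi_T$ and
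$$
\mathcal R_k(x,u)=\big(\chi_k(x),\ \tau_k^1(x,u^1),\dots,\tau_k^N(x,u^N)\big),\qquad k<T, \tag{2}
$$
all of which are diffeomorphisms onto open sets. It is *global* if they are onto. It is a *point transformation* if no $\tau_k^n$ depends on $x$. The transformed game is defined by
$$
\hat f_k\circ\mathcal R_k=\chi_{k+1}\circ f_k,\qquad \hat c_{n,k}\circ\mathcal R_k=c_{n,k},\qquad \hat c_{n,T}\circ\chi_T=c_{n,T}. \tag{3}
$$

Let $\Pi$ be the induced map on trajectories. It preserves regular equilibria. Indeed, $\hat Q_{n,k}\circ\mathcal R_k=Q_{n,k}$ by backward induction, and the stage Jacobians change by congruence with the block diagonal matrix $\partial_u\tau_k$.

A game is *point-LQ*, or *feedback-LQ*, if a transformation of that type turns it into a regular LQ game restricted to open sets.

**Definition 3.** A *test of order $r$* accepts or rejects a trajectory using only its points and the derivatives of order at most $r$ of the dynamics and costs at those points. It is *exact* on a class of games if it accepts precisely their regular equilibria.

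The fixed-point conditions of both methods in [1] are tests of order two.

### 3.4 Notation for Derivatives

Gradients and multipliers are row vectors. We write $\nabla^2g[a,b]$ for the second derivative of $g$ as a bilinear map. Along the current trajectory,
$$A_k=\partial_xf_k,\qquad B_k=\partial_uf_k,\qquad C_k=[A_k\ \ B_k].$$
The columns of $B_k$ that belong to player $n$ form $B_k^n$. A set of players in a superscript selects their blocks.

## 4 Stagewise Newton's Method with a Gauge

### 4.1 Algorithm Overview

A *gauge* at a trajectory is a sequence of $\mathbb R^m$-valued functions $\phi_k(x,u)$, defined near $z_k$, with $\partial_u\phi_k$ invertible. There are unique multipliers $\Omega_{n,k}$ and $\mu_{n,k}$ for which the functions
$$
\ell_{n,k}=c_{n,k}+\Omega_{n,k+1}f_k-\mu_{n,k}\phi_k-\Omega_{n,k}x,\qquad \ell_{n,T}=c_{n,T}-\Omega_{n,T}x \tag{4}
$$
have critical points at $z_k$ and $x_T$.

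The *model* is the LQ game with $\delta x_0=0$, dynamics $\delta x_{k+1}=C_k\delta z_k$, and costs
$$
\sum_{k=0}^{T}\Big(\partial c_{n,k}\,\delta z_k+\tfrac12\nabla^2\ell_{n,k}[\delta z_k,\delta z_k]\Big),\qquad \delta z_T=\delta x_T. \tag{5}
$$
If the model is regular, its equilibrium policies have the form $\delta u_k=s_k+K_k\delta x_k$. The resulting action sequence is the *Newton increment* $\mathcal N(u)$.

**Algorithm 1.** Repeat the following steps.

1. Compute a gauge at the current trajectory.
2. Solve the model by a backward pass.
3. Starting from $x_0^+=x_0$, run the forward pass
$$
u_k^+=u_k+s_k+K_k(x_k^+-x_k),\qquad x_{k+1}^+=f_k(x_k^+,u_k^+). \tag{6}
$$

The fixed points are the zeros of $\mathcal N$. Where the gains are locally bounded, Taylor expansion of (6) gives $u^+=u+\mathcal N(u)+O(|\mathcal N(u)|^2)$. The choice $\phi_k=u$ gives the stagewise Newton method of [1].

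We say that a gauge $\hat\phi$ for the transformed game *matches* $\phi$ if there are constant invertible matrices $E_k$ such that $\hat\phi_k\circ\mathcal R_k$ and $E_k\phi_k$ have the same first and second derivatives at $z_k$. The next lemma is proved in Appendix A.1.

**Lemma 1.** *Suppose that two gauges match under a feedback transformation. Then one model is regular if and only if the other is. In that case the maps $D\mathcal R_k$ carry the equilibrium policies of one model to those of the other, and*
$$
\hat{\mathcal N}(\Pi(u))=D\Pi(u)\,\mathcal N(u). \tag{7}
$$

We call a method *invariant* if it satisfies (7). Its fixed points then correspond under $\Pi$. The Jacobians of the iteration at corresponding fixed points are similar, so its local rate is coordinate-free too.

**Lemma 2.** *Suppose that a feedback transformation turns the game into a regular LQ game with equilibrium $\hat u^\star$, and that at every trajectory the gauge matches an affine gauge. Then:*

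*(i) A trajectory is a fixed point of Algorithm 1 if and only if it is a regular equilibrium. There is at most one, and convergence to it is locally quadratic.*

*(ii) If the transformation is global, the equilibrium exists. From any given initial trajectory, the damped iteration $u\leftarrow u+\eta\mathcal N(u)$ converges to it for all sufficiently small $\eta>0$.*

*Proof.* In an LQ game with an affine gauge we have $\nabla^2\ell_{n,k}=\nabla^2c_{n,k}$. The model is then the game itself with shifted variables, so its increment is $\hat u^\star-\hat u$. By Lemma 1, the gains in the original coordinates depend smoothly on $u$, and
$$
\mathcal N(u)=D\Pi(u)^{-1}\big(\hat u^\star-\Pi(u)\big).
$$
This vanishes exactly when $\Pi(u)=\hat u^\star$, and its derivative there is $-\mathrm{Id}$. This proves (i).

For (ii), $\Pi$ is a diffeomorphism of $\mathbb R^{mT}$. Put $\Delta=\Pi(u)-\hat u^\star$. One damped step replaces $\Delta$ by $(1-\eta)\Delta+O(\eta^2|\Delta|^2)$, uniformly on each compact set $\{|\Delta|\le r\}$. For small $\eta$ the new norm is at most $(1-\eta/2)|\Delta|$. ∎

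### 4.2 Details of the Backward Pass

Start from $\Omega_{n,T}=p_{n,T}=\partial c_{n,T}$ and $S_{n,T}=\nabla^2c_{n,T}$. For $k=T-1,\dots,0$, compute
$$
\begin{aligned}
\mu_{n,k}&=(\partial_uc_{n,k}+\Omega_{n,k+1}B_k)(\partial_u\phi_k)^{-1},\\
\Omega_{n,k}&=\partial_xc_{n,k}+\Omega_{n,k+1}A_k-\mu_{n,k}\partial_x\phi_k,\\
\gamma_{n,k}&=\partial c_{n,k}+p_{n,k+1}C_k,\\
\Gamma_{n,k}&=\nabla^2\ell_{n,k}+C_k^\top S_{n,k+1}C_k.
\end{aligned} \tag{8}
$$
Let $F_k$, $P_k$ and $H_k$ have $n$-th block rows $\Gamma_{n,k}^{u^nu}$, $\Gamma_{n,k}^{u^nx}$ and $(\gamma_{n,k}^{u^n})^\top$, respectively. Then $s_k=-F_k^{-1}H_k$ and $K_k=-F_k^{-1}P_k$. With $Y_k=\begin{bmatrix}\mathrm{Id}\\K_k\end{bmatrix}$, the value coefficients are
$$
p_{n,k}=\big(\gamma_{n,k}+[\,0\ \ s_k^\top]\Gamma_{n,k}\big)Y_k,\qquad S_{n,k}=Y_k^\top\Gamma_{n,k}Y_k .
$$

## 5 Construction of the Gauges

### 5.1 A Second-Order Gauge from the Dynamics

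**Assumption 1.** Every $A_k$ is invertible and every $B_k^n$ is injective.

Let $a$ be a variation of player $n$'s action, padded with zeros for the other players. The direction $(0,a)$ leaves the current state unchanged. The direction $(-A_k^{-1}B_k^na,a)$ leaves the next state unchanged to first order. Define the vector-valued quadratic form
$$
\Upsilon_k^n(a)=\nabla^2f_k\big[(-A_k^{-1}B_k^na,\,a),\ (0,\,a)\big]. \tag{9}
$$
Choose left inverses $\Lambda_k^n$ of $B_k^n$. The *point gauge* has blocks
$$
\phi_k^n(x,u)=a+\tfrac12\Lambda_k^n\Upsilon_k^n(a),\qquad a=u^n-u_k^n. \tag{10}
$$

With this gauge, $\Omega_{n,k}$ is the usual adjoint and $\mu_{n,k}=\partial J_n/\partial u_k$. The only change to the Newton method of [1] is that the quadratic form $(\partial J_n/\partial u_k^j)\Lambda_k^j\Upsilon_k^j$ is subtracted from the $u^ju^j$ block of $\Gamma_{n,k}$, for every $j$.

A rule for choosing the left inverses is *covariant* if, under every point transformation,
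$$
\hat\Lambda_k^n=D\tau_k^n\,\Lambda_k^n\,D\chi_{k+1}^{-1}. \tag{11}
$$
If $B_k$ is square and invertible, the block rows of $B_k^{-1}$ are such a rule. In any dimension, put $\Phi_0=\mathrm{Id}$ and $\Phi_k=A_{k-1}\cdots A_0$, and define
$$
\begin{aligned}
W_k&=\Phi_k^{-\top}\Big(\sum_{n=1}^N\sum_{j=0}^T(\partial_xc_{n,j}\Phi_j)^\top(\partial_xc_{n,j}\Phi_j)\Big)\Phi_k^{-1},\\
\Lambda_k^n&=\big((B_k^n)^\top W_{k+1}B_k^n\big)^{-1}(B_k^n)^\top W_{k+1}.
\end{aligned} \tag{12}
$$
This rule is defined whenever the inverted matrices are nonsingular, for example when $W_0\succ0$. The following lemma is proved in Appendix A.2.

**Lemma 3.** *Under a point transformation, point gauges whose left inverses are related by (11) match. Both rules above are covariant.*

### 5.2 A Third-Order Gauge from Marginal Costs

Suppose that for some integer $q\ge1$ and some proper, possibly empty, set $I$ of players,
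$$
d=qm+\sum_{n\in I}m_n,\qquad T\ge 2q+2. \tag{13}
$$
The first condition holds whenever $m$ divides $d$. For scalar actions it can be met for every $d\ge N$. We fix $q$ and $I$ once and for all.

The variables $(u_a^I,u_{a+1},\dots,u_{a+q})$ have total dimension $d$. Suppose that the derivative of $x_{a+q+1}$ with respect to them is invertible. A path over stages $a,\dots,a+q$ near the current one is then determined by three data:

- its initial state $\xi$;
- the first action $w$ of the players in $I^c$;
- its final state $\xi'$.

Let $L_a(\xi,w,\xi')$ be the sum of all players' running costs along this path. The *feedback gauge* looks backward at late stages and forward at early stages.

For $k>q$, put $a=k-q$ and
$$
\phi_k(z)^\top=\big[\,\partial_\xi L_a\,B_{a-1}^I\ \ \ \partial_wL_a\,\big],\quad\text{evaluated at }\big(x_a,\,u_a^{I^c},\,f_k(z)\big). \tag{14}
$$

For the early stages, define
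$$\psi_a(\xi,w)^\top=\partial_{\xi'}L_a(\xi,w,x_{a+q+1})\,B_{a+q}.$$
Let $w=\rho_a(\xi)$ be the local solution of $\psi_a^{I^c}(\xi,w)=\psi_a^{I^c}(x_a,u_a^{I^c})$. For $k\le q$, put
$$
\phi_k^I(z)=\psi_{k+1}^I\big(f_k(z),\rho_{k+1}(f_k(z))\big),\qquad \phi_k^{I^c}(z)=\psi_k^{I^c}(x,u^{I^c}). \tag{15}
$$
In (14) and (15), points and matrices with time subscripts are frozen at the current trajectory. Only $z=(x,u)$ varies.

The case $d=m$ is the easiest to read. The total stage cost is then a function $\bar c_k(x,x')$ of two consecutive states. Up to an affine map, (14) is the marginal cost $\partial_x\bar c_k(x_k,f_k(z))$.

**Assumption 2.** Condition (13) holds, and the following matrices are invertible:

1. the derivative of $x_{a+q+1}$ in $(u_a^I,u_{a+1},\dots,u_{a+q})$, for $0\le a\le T-q-1$;
2. $\partial_w\psi_a^{I^c}$, for $1\le a\le q+1$;
3. $\partial_u\phi_k$, for $0\le k<T$.

The first two derivatives of $\phi_k$ use derivatives of the $L_a$ of order at most three. They are therefore determined by derivatives of the data of order at most three, at stages within distance $q+1$ of $k$. The next lemma is proved in Appendix A.3.

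**Lemma 4.** *(i) Feedback transformations preserve Assumption 2, and the feedback gauges satisfy $\hat\phi_k\circ\mathcal R_k=E_k\phi_k$ identically near $z_k$, with constant invertible $E_k$.*

*(ii) In an LQ game the feedback gauge is affine, and Assumption 2 does not depend on the trajectory.*

*(iii) For any dimensions and horizon satisfying (13), Assumption 2 holds for all LQ games outside a proper algebraic set of coefficients.*

## 6 Convergence and Equilibria

**Theorem 1 (two derivatives).** *Under Assumption 1, run Algorithm 1 with the point gauge.*

*(a) With a covariant rule for the left inverses, the method is invariant under point transformations wherever the rule is defined and the model is regular.*

*(b) If the game is point-LQ, the conclusions of Lemma 2 hold for any choice of left inverses.*

*(c) Suppose only that some point transformation makes the dynamics affine, the costs being arbitrary. Consider any test of order two that is exact on the point-LQ games satisfying Assumption 1. At every trajectory where the model is regular, this test accepts if and only if $\mathcal N(u)=0$.*

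*Proof.* Part (a) follows from Lemmas 1 and 3.

For (b), carry the chosen left inverses to the LQ coordinates by (11). There $\hat\Upsilon_k^n=0$, so the point gauge is affine. Lemma 3 shows that Lemma 2 applies.

For (c), pass to coordinates with affine dynamics. The point gauge is again affine, so the model is the second-order Taylor expansion of the transformed game along $\Pi(u)$. This LQ game is regular by Lemma 1. Transform it back. We obtain a point-LQ game with the original dynamics, whose costs agree with the original costs to second order along $u$. Neither the test nor $\mathcal N(u)$ distinguishes the two games. For the new game, part (b) says that $u$ is a regular equilibrium exactly when $\mathcal N(u)=0$. ∎

Dynamics of the form $x^+=x+\Delta t\tanh u$, as in the robot example of [1], fall under part (c).

For the next theorem we also consider a forward pass carried out in the gauge. Let $(\delta z_k)$ be the equilibrium path of the model. In place of the first equation in (6), determine $u_k^+$ from
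$$
\phi_k(x_k^+,u_k^+)=\phi_k(z_k)+D\phi_k(z_k)\,\delta z_k. \tag{16}
$$

**Theorem 2 (three derivatives).** *Under Assumption 2, run Algorithm 1 with the feedback gauge.*

*(a) The method is invariant under feedback transformations wherever the model is regular.*

*(b) If the game is feedback-LQ, the conclusions of Lemma 2 hold.*

*(c) If the game is feedback-LQ through a global transformation, the gauge is globally defined. With the forward pass (16), the first iterate from any initial trajectory is the equilibrium.*

*In particular, whenever (13) holds, (b) and (c) apply to every global feedback transform of almost every regular LQ game.*

*Proof.* Part (a) follows from Lemma 1 and Lemma 4(i). By Lemma 4(i) and (ii), the gauge of a feedback-LQ game matches an affine gauge. This gives (b).

For (c), the equations defining $L_a$ and $\rho_a$ are nonsingular affine systems in the LQ coordinates. They have unique global solutions, so the same is true in the original coordinates. The identity $\hat\phi_k\circ\mathcal R_k=E_k\phi_k$ then holds globally. Together with Lemma 1, it shows that (16) is equivalent to the same equation in the LQ coordinates.

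In those coordinates $\hat\phi_k$ and $\hat f_k$ are affine, and the action Jacobian of $\hat\phi_k$ is invertible. Induction on $k$ gives $\hat z_k^+=\hat z_k+\delta\hat z_k$, which is the equilibrium path. The last assertion follows from Lemma 4(iii). ∎

The third derivative cannot be avoided.

**Theorem 3 (lower bound).** *For every $T\ge4$ there are two games with $N=d=m=2$ and a common trajectory $u$ with the following properties.*

1. *Both games are point-LQ through global transformations. Both have dynamics $x^+=u$ and satisfy Assumption 2.*
2. *Their data agree to second order along $u$.*
3. *The trajectory $u$ is a regular equilibrium of the first game and not of the second.*

*Consequently, no test of order two is both exact on regular LQ games and invariant under feedback transformations, even among games satisfying Assumption 2. The invertibility of $A_k$ cannot be dropped from Theorem 1(b), whatever second-order method is used.*

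The proof is in Appendix A.4.

The gauges also retain the usual behavior of Newton's method when the players' interests are identical or opposed.

**Proposition 1.** *Suppose that $\partial J_n/\partial u=0$ at $u^\star$ for every $n$. Suppose also that the model at $u^\star$ is regular and that the first two derivatives of the gauge depend smoothly on the trajectory. Then Algorithm 1 converges to $u^\star$ locally quadratically.*

The first hypothesis holds at stationary points of common-cost games and of two-player zero-sum games. The proof is in Appendix A.5.

**Remark.** For other general-sum games a fixed point need not be an exact equilibrium. The exact cases are stable, however. Consider a smooth family of games, indexed by $\epsilon$, whose member at $\epsilon=0$ has a regular equilibrium and falls under Theorem 1(b) or 2(b). Choose the gauge smoothly. Since $D\mathcal N=-\mathrm{Id}$ at that equilibrium, the implicit function theorem gives a fixed point within $O(\epsilon)$ of the perturbed equilibrium. The Jacobian of the iteration there is $O(\epsilon)$.

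## 7 Implementation Details

### 7.1 Computing Derivatives

The point gauge uses only the derivatives already required in [1]. For Theorem 1(b), Moore–Penrose left inverses are enough. The feedback gauge requires implicit differentiation of a boundary value problem with $q+1$ stages. With the forward pass (6), this problem never has to be solved, because the derivatives are taken at the current path. The variant (16) does require nonlinear solves.

### 7.2 Regularization

Adding a multiple of the identity to $\Gamma_{n,k}$, as in [1], refers to particular coordinates and changes the gains. Our theorems do not cover it. Damping the increment leaves the fixed points unchanged.

### 7.3 Computational Complexity

The feedback gauge at each stage depends on a window whose length is independent of $T$. The matrices (12) take one additional sweep. For fixed dimensions, an iteration of Algorithm 1 with either gauge therefore costs $O(T)$ arithmetic operations and derivative evaluations.

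## 8 Example

Two players each control one scalar stock:
$$
x_{k+1}^n=x_k^n+e_k^n,\qquad c_{n,k}=\tfrac12(e_k^n)^2,\qquad c_{n,T}=\tfrac12\sigma_T^2,\qquad \sigma_k=x_k^1+x_k^2. \tag{17}
$$
Backward induction gives $V_{n,k}=\tfrac12\alpha_k\sigma_k^2$, where $\alpha_T=1$ and
$$
\sigma_{k+1}=\frac{\sigma_k}{1+2\alpha_{k+1}},\qquad e_k^n=-\alpha_{k+1}\sigma_{k+1},\qquad \alpha_k=\frac{\alpha_{k+1}(1+\alpha_{k+1})}{(1+2\alpha_{k+1})^2}.
$$
The game is regular because every $\alpha_k$ is positive. We have $\alpha_{T-1}=2/9$ and $\alpha_{T-2}=22/169$. Choose $x_0$ so that $\sigma_{T-3}=213$. The equilibrium then ends as follows.

| $k$ | $T-3$ | $T-2$ | $T-1$ | $T$ |
|---|---|---|---|---|
| $\sigma_k$ | 213 | 169 | 117 | 39 |
| $e_k^n$ | −22 | −26 | −39 | |

Both methods of [1] find this trajectory in one step. For $T=3$, the open-loop equilibrium is instead $e_k^n=-213/7$ at every stage.

Now relabel the last actions by $e^n=h(u^n)$. Here $h$ is a diffeomorphism of $\mathbb R$ with $h(-39)=-39$, $h'(-39)=1$ and $h''(-39)=\kappa>0$. The equilibrium trajectory is unchanged.

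At this trajectory, both backward passes of [1] add $39\kappa$ to each player's last-stage Hessian in the other player's action. The curvature $2/9$ of the value function becomes $\alpha=(2+39\kappa)/9$. Each player's marginal cost at stage $T-3$ is then computed as
$$
-22+26\,\frac{1+\alpha}{1+2\alpha}=-\frac{54\kappa}{1+6\kappa}\neq0 .
$$
Thus the equilibrium is a fixed point of neither method. The point gauge has $\Lambda^j\Upsilon^j(a)=\kappa a^2$ at the last stage, and it removes exactly the term $39\kappa$.

## 9 Conclusion and Future Directions

Under the stated assumptions, a stagewise method can be both coordinate-free and exact on LQ games. It needs two derivatives for point transformations and three for feedback transformations, regardless of the horizon.

We have not determined the order needed for feedback transformations when the dimension condition in (13) fails, for instance when $d<m$. Far from LQ games, the accuracy of the invariant fixed points also remains to be studied.

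## A Auxiliary Proofs

### A.1 Proof of Lemma 1

Define
$$
\hat\Omega_{n,k}=\Omega_{n,k}D\chi_k(x_k)^{-1},\qquad \hat\mu_{n,k}=\mu_{n,k}E_k^{-1},\qquad \beta_{n,k}(x)=\hat\Omega_{n,k}\chi_k(x)-\Omega_{n,k}x .
$$
Each $\beta_{n,k}$ has a critical point at $x_k$. Form $\hat\ell_{n,k}$ from (4) with these multipliers. By (3) and the matching condition,
$$
\hat\ell_{n,k}\circ\mathcal R_k=\ell_{n,k}+\beta_{n,k+1}\circ f_k-\beta_{n,k},\qquad \hat\ell_{n,T}\circ\chi_T=\ell_{n,T}-\beta_{n,T},
$$
up to functions whose first and second derivatives vanish on the trajectory. The right sides are critical there. Hence $\hat\Omega$ and $\hat\mu$ are the multipliers of the transformed game.

At a critical point the chain rule for Hessians has no extra term. Put $b_{n,k}=\nabla^2\beta_{n,k}(x_k)$ and $\delta\hat z=D\mathcal R_k\delta z$. For $k<T$ we obtain
$$
\nabla^2\hat\ell_{n,k}[\delta\hat z,\delta\hat z]=\nabla^2\ell_{n,k}[\delta z,\delta z]+b_{n,k+1}[C_k\delta z,C_k\delta z]-b_{n,k}[\delta x,\delta x].
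$$
At $k=T$ the same formula holds with $D\chi_T$ in place of $D\mathcal R_k$ and without the term $b_{n,k+1}$. Differentiating (3) once shows that the dynamics and the linear cost terms of the two models also correspond.

The additional terms telescope. In the subgame starting at time $t$, they change player $n$'s cost by $-\frac12b_{n,t}[\delta x_t,\delta x_t]$, which does not depend on any action in that subgame. They therefore affect neither the policies nor the stage Jacobians.

Apart from these terms, the two models differ by the linear feedback transformation $D\mathcal R_k$. It preserves regularity and carries equilibrium policies to equilibrium policies. The equilibrium paths satisfy $\delta\hat z_k=D\mathcal R_k\delta z_k$, which is (7). ∎

### A.2 Proof of Lemma 3

Fix $k$ and $n$, and put
$$v=(-A_k^{-1}B_k^na,\,a),\qquad v'=(0,a),\qquad \hat a=D\tau_k^na .$$
For a point transformation,
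$$
\hat A_k=D\chi_{k+1}A_kD\chi_k^{-1},\qquad \hat B_k^n=D\chi_{k+1}B_k^n(D\tau_k^n)^{-1}.
$$
Thus $D\mathcal R_kv$ and $D\mathcal R_kv'$ are the two directions that define $\hat\Upsilon_k^n(\hat a)$. Differentiate $\hat f_k\circ\mathcal R_k=\chi_{k+1}\circ f_k$ in the directions $v$ and $v'$:
$$
\hat\Upsilon_k^n(\hat a)+D\hat f_k\,\nabla^2\mathcal R_k[v,v']=D\chi_{k+1}\Upsilon_k^n(a)+\nabla^2\chi_{k+1}[C_kv,C_kv'].
$$
The last term vanishes because $C_kv=0$. Since $v'$ has no state component and $\tau_k$ does not depend on the state, the second term on the left equals $\hat B_k^n\nabla^2\tau_k^n[a,a]$. Multiply by $\hat\Lambda_k^n$ and use (11):
$$
\hat\Lambda_k^n\hat\Upsilon_k^n(\hat a)+\nabla^2\tau_k^n[a,a]=D\tau_k^n\,\Lambda_k^n\Upsilon_k^n(a).
$$
The left side is the second derivative of $\hat\phi_k^n\circ\tau_k^n$ in direction $a$. The right side is that of $D\tau_k^n\,\phi_k^n$. The first derivatives are both $D\tau_k^n$. The gauges therefore match, with $E_k=D\tau_k$.

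The rule based on $B_k^{-1}$ is covariant by the formula for $\hat B_k^n$. For (12), we have $\hat\Phi_j=D\chi_j\Phi_jD\chi_0^{-1}$ and $\partial_{\hat x}\hat c_{n,j}=\partial_xc_{n,j}D\chi_j^{-1}$. Hence $\hat W_k=D\chi_k^{-\top}W_kD\chi_k^{-1}$, and substitution gives (11). ∎

### A.3 Proof of Lemma 4

**(i)** The first condition of Assumption 2 says that $(\xi,w,\xi')$ are local coordinates on the space of paths over stages $a,\dots,a+q$. A feedback transformation preserves paths and their costs. It acts on these coordinates by the local diffeomorphism
$$
(\xi,w,\xi')\mapsto\big(\chi_a(\xi),\ \tau_a^{I^c}(\xi,w),\ \chi_{a+q+1}(\xi')\big).
$$
Here we use that each $\tau^n_a$ is independent of the other players' actions. So the first condition is preserved, and
$$
L_a(\xi,w,\xi')=\hat L_a\big(\chi_a(\xi),\tau_a^{I^c}(\xi,w),\chi_{a+q+1}(\xi')\big). \tag{18}
$$
Differentiating (3) in $u^n$ also gives
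$$
D\chi_{j+1}B_j^n=\hat B_j^n\,\partial_{u^n}\tau_j^n. \tag{19}
$$

Consider (14). Differentiate (18) in $\xi$ and $w$ at the frozen point $(x_a,u_a^{I^c})$, leaving $\xi'$ free. Using (19), we get
$$
\phi_k^\top=(\hat\phi_k\circ\mathcal R_k)^\top
\begin{bmatrix}
\partial_{u^I}\tau_{a-1}^I&0\\
\partial_x\tau_a^{I^c}\,B_{a-1}^I&\partial_w\tau_a^{I^c}
\end{bmatrix}.
$$
This matrix is invertible and independent of $z$.

For (15), differentiate (18) in $\xi'$ at the frozen point $x_{a+q+1}$. Then (19) gives
$$
\psi_a(\xi,w)=(\partial_u\tau_{a+q})^\top\,\hat\psi_a\big(\chi_a(\xi),\tau_a^{I^c}(\xi,w)\big).
$$
The matrix on the right is constant, invertible and block diagonal by players. Hence the second condition of Assumption 2 is preserved, and the graph of $\rho_a$ is carried to the graph of $\hat\rho_a$. Each block of (15) therefore changes by a constant invertible matrix.

In both cases $\hat\phi_k\circ\mathcal R_k=E_k\phi_k$. Differentiating this identity in $u$ shows that the third condition is preserved.

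**(ii)** In an LQ game the path depends affinely on $(\xi,w,\xi')$, so $L_a$ has degree at most two. Thus $\psi_a$, $\rho_a$ and $\phi_k$ are affine. Their linear parts depend only on the coefficients of the game.

**(iii)** The determinants in Assumption 2 are rational functions of the coefficients. It suffices to find one LQ game for which none vanishes.

Put $q_n=q+1$ for $n\in I$, and $q_n=q$ otherwise. Give player $n$ a state consisting of $q_n$ blocks of size $m_n$, with dynamics
$$
(y_1,\dots,y_{q_n})\mapsto(y_2,\dots,y_{q_n},\,y_1+u^n)
$$
and running cost $\frac12|u^n|^2$. The total state dimension is $d$. Write these dynamics as $\mathsf A_nx^n+\mathsf B_nu^n$, so that $\mathsf B_n^\top\mathsf B_n=\mathrm{Id}$.

After $q_n$ steps, player $n$'s state has increased by the vector of its $q_n$ inputs. The first condition therefore holds, and
$$
L_a=\frac12\sum_{n\in I}|\xi_n'-\xi_n|^2+\frac12\sum_{n\notin I}\Big(|w_n|^2+|\xi_n'-\mathsf A_n\xi_n-\mathsf B_nw_n|^2\Big).
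$$
Direct differentiation gives $\partial_w\psi_a^{I^c}=-\mathrm{Id}$. With the blocks ordered by player, it also gives $\partial_u\phi_k=-\mathrm{Id}$ in both (14) and (15). ∎

### A.4 Proof of Theorem 3

Write the game (17) with the next stocks as actions:
$$x_{k+1}^n=u_k^n,\qquad c_{n,k}=\tfrac12(u_k^n-x_k^n)^2 .$$
Call this regular LQ game $\mathcal G$. Let $u$ be its equilibrium trajectory, with the values tabulated in Section 8. Up to a feedback transformation, its dynamics and running costs are those of the example in A.3 with $q=1$ and $I=\emptyset$. Terminal costs do not enter the gauge, so $\mathcal G$ satisfies Assumption 2.

**The first game.** Choose diffeomorphisms $h_n$ of $\mathbb R$ that fix the equilibrium value of $x_{T-1}^n$, and have first derivative $1$ and second derivative $\kappa>0$ there. Define $\mathcal G'$ by keeping the dynamics and replacing two running costs:
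$$
c'_{n,T-2}=\tfrac12\big(h_n(u^n)-x^n\big)^2,\qquad c'_{n,T-1}=\tfrac12\big(u^n-h_n(x^n)\big)^2 .
$$
The global point transformation with $\chi_{T-1}=(h_1,h_2)$, $\tau_{T-2}^n=h_n$ and all other maps equal to the identity turns $\mathcal G'$ into $\mathcal G$. It fixes $u$. Hence $u$ is a regular equilibrium of $\mathcal G'$, and $\mathcal G'$ satisfies Assumption 2.

**The second game.** Let $\mathcal G''$ be the second-order Taylor expansion of $\mathcal G'$ along $u$. It is LQ and agrees with $\mathcal G'$ to second order along $u$. It differs from $\mathcal G$ by adding
$$
-\tfrac{26}{2}\kappa\,(\delta u_{T-2}^n)^2+\tfrac{39}{2}\kappa\,(\delta x_{T-1}^n)^2
$$
to player $n$'s cost, where $\delta$ denotes deviation from the trajectory. For small $\kappa$ it is regular and satisfies Assumption 2, by continuity.

Since $x_{T-1}^n=u_{T-2}^n$, the added terms total $\frac\theta2(\delta u_{T-2}^n)^2$, with $\theta=13\kappa$. They do not change the last-stage policies. At stage $T-2$ the equilibrium equations are
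$$
u^n-x^n+\tfrac29(u^1+u^2)+\theta\,(u^n-u_{T-2}^n)=0,\qquad n=1,2 .
$$
They hold along the trajectory. Their Jacobian in the actions is $(1+\theta)\mathrm{Id}+\frac29\mathbf 1\mathbf 1^\top$, so
$$
\frac{\partial\pi_{T-2}^2}{\partial x^1}=-\frac{2}{(1+\theta)(13+9\theta)} .
$$
Along the trajectory we have $\partial_{x^1}c_{1,T-2}=26$ and $\partial_{u^2}Q_{1,T-2}=\frac29\cdot117=26$. Player 1's marginal cost at stage $T-3$ is therefore
$$
\partial_{u^1}Q_{1,T-3}=-22+26-\frac{52}{(1+\theta)(13+9\theta)}>0 .
$$
So $u$ is not an equilibrium of $\mathcal G''$.

A test of order two gives the same verdict on $u$ in $\mathcal G'$ and in $\mathcal G''$. If it is exact on regular LQ games, it rejects $u$ in $\mathcal G''$, hence in $\mathcal G'$, but accepts $u$ in $\mathcal G$. It is therefore not invariant, and it is not exact on point-LQ games. All three games have $A_k=0$ and injective $B_k^n$, which proves the last assertion. ∎

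### A.5 Proof of Proposition 1

Backward induction in (8) shows that, at $u^\star$, the $\Omega_{n,k}$ are the usual adjoints and every $\mu_{n,k}$ is zero.

At any trajectory, define
$$
g_{n,k}=\partial c_{n,k}+\Omega_{n,k+1}C_k-[\,\Omega_{n,k}\ \ 0\,]=\mu_{n,k}D\phi_k,\qquad g_{n,T}=\partial c_{n,T}-\Omega_{n,T}=0 .
$$
The terms containing $\Omega$ telescope, so $g_{n,k}$ may replace $\partial c_{n,k}$ in (5). The increment is linear in $g$, with coefficients that depend smoothly on the trajectory. Since $g=0$ at $u^\star$, we get $\mathcal N(u^\star)=0$.

Let a dot denote differentiation at $u^\star$ in a direction $\dot u$. Then $D\mathcal N(u^\star)\dot u$ is the equilibrium action sequence of the model at $u^\star$ with linear terms $\dot g$. Because $\mu=0$,
$$
\dot g_{n,k}=\dot z_k^\top\nabla^2\ell_{n,k}+\dot\Omega_{n,k+1}C_k-[\,\dot\Omega_{n,k}\ \ 0\,],\qquad \dot g_{n,T}=\dot x_T^\top\nabla^2\ell_{n,T}-\dot\Omega_{n,T}.
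$$
After dropping telescoping terms and constants, the costs become
$$\tfrac12\sum_{k=0}^T\nabla^2\ell_{n,k}[\delta z_k+\dot z_k,\ \delta z_k+\dot z_k].$$
The sequence $\dot z$ satisfies the linearized dynamics with $\dot x_0=0$. So this is a homogeneous regular LQ game in $\delta z+\dot z$ that starts from the zero state, and its equilibrium path is zero. Thus $D\mathcal N(u^\star)=-\mathrm{Id}$, which gives local quadratic convergence. ∎
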